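# From Each Instance to All Instances: Simultaneous Confidence Squares the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence score can avoid overestimation with high probability on each fixed instance, or with high probability on all instances at once. We determine the worst-case price of the second guarantee when the prior knowledge is an arbitrary class of probabilistic labelling rules. If the first guarantee is achievable with average width $w(n)$ from $n$ examples, for a regular rate $w$, then the second is achievable with width $O(w(1/w(n)))$. For every such rate, this bound is optimal up to logarithmic factors. In particular, the rate $n^{-\alpha}$ becomes $n^{-\alpha^2}$. At a fixed accuracy the price is superpolynomial: for some classes, $m$ examples give nearly perfect scores of the first kind, while $2^{m^{\Omega(1)}}$ examples give no narrow score of the second.

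## 1 Introduction

A confidence score accompanies a prediction with a lower bound on the probability that it is correct. Ananthakrishnan, Ben-David and Lechner [1] require such scores not to overestimate, and they state this requirement in two strengths. In the weaker one, for each instance, most training samples give a correct bound. In the stronger one, most training samples give bounds that are correct on all instances. Only the stronger guarantee protects a user whose test points are chosen after training, for example by searching for the most confident prediction.

In [1], a score of the first kind (their Theorem 4) is modified into one of the second kind (their Theorem 5). The modification uses a union bound and the geometry of their particular assumption. This suggests a general question.

*If prior knowledge supports informative scores for each instance, how informative can scores for all instances be?*

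We answer it for prior knowledge that restricts the labelling rule and leaves the marginal arbitrary. Realizability and Lipschitzness are both of this form. We measure a score by its width, the probability that it leaves unassigned to either label.

**A conversion for every class.** In Section 4 we turn a rate $w(n)$ for each instance into the rate $O(w(1/w(n)))$ for all instances. The bound involves no dimension, covering number or logarithm.

**Classes for which the conversion is optimal.** In Section 5 we construct classes in which a test point carries an approximate key to the training labels. A fixed point can use its key to check whether it is exceptional. However, some truly exceptional point has a key under which the label noise cancels the evidence.

**The price of covering all instances.** Section 6 draws the consequences.

- For every rate, the conversion is optimal up to logarithmic factors.
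- For every $\alpha\in(0,1]$, a single class has width $\tilde O(n^{-\alpha})$ for each instance and $\Omega(n^{-\alpha^2})$ for all instances.
- At a fixed accuracy, the two sample complexities can be stretched-exponentially far apart.

## 2 Related work

The closest work is [1], developed further in [2]. It constructs scores under specific assumptions. We use its guarantees and compare the best scores that satisfy them. We know of no earlier bound relating the two for general classes of probabilistic labelling rules, nor of a superpolynomial separation between them.

**Selective classification:** El-Yaniv and Wiener [3] predict only where all consistent hypotheses agree. The abstention rate of this strategy is governed by the star number [4, 5], which has a real-valued analogue [6]. Our Lemma 3 adapts the leave-one-out reasoning of this literature. It also shows that with deterministic labels the two guarantees differ only by constants.

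**Confidence intervals and bands:** For smoothness classes, pointwise and uniform estimation rates differ by logarithms [7]. In linear regression with $d$ parameters, Scheffé's band [8] is wider than a pointwise interval by a factor of order $\sqrt d$. In neither case does the exponent of the sample size change. Su [9] finds optimal simultaneous widths for many means, relative to a Gaussian benchmark. Barber [10] shows that without prior knowledge even a weaker guarantee forces non-vanishing width.

**Techniques:** The conversion uses a two-point argument as in Low [11] and an intersection of intervals in the manner of Lepski [12]. The construction uses Scheffé tournaments [13], a point–rectangle configuration familiar from range searching [14], simple tabulation hashing [15], Ramsey graphs [16], and random coding as in the wire-tap channel [17].

## 3 Problem definition

Let $X$ be a domain and $\mathcal F\subseteq[0,1]^X$ a known class of labelling rules. A task is a pair $(\mu,f)$, where $\mu$ is any distribution on $X$ and $f\in\mathcal F$. An example consists of $x\sim\mu$ and $y\sim\mathrm{Bernoulli}(f(x))$. We assume the suprema below are measurable, as they are when $X$ or $\mathcal F$ is countable.

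A confidence score $C(x,y,S)\in[0,1]$ is a proposed lower bound on the probability of label $y$ at $x$, computed from a sample $S$. We identify it with the possibly empty interval
$$I_S(x)=[\,C(x,1,S),\ 1-C(x,0,S)\,].$$
The score overestimates neither label exactly when $f(x)\in I_S(x)$.

**Definition 1 (The two guarantees).** A score is *valid for each instance* if, for every task and every $x$,
$$\Pr_S[f(x)\notin I_S(x)]\le 0.1.$$
It is *valid for all instances* if, for every task,
$$\Pr_S[\exists x:\ f(x)\notin I_S(x)]\le 0.1.$$

**Definition 2 (Width).** The width of a score at sample size $m$ is the supremum over tasks of $\mathbb E|I_S(x)|$, where $x\sim\mu$ is independent of $S$. Let $W_{\rm each}(\mathcal F,m)$ and $W_{\rm all}(\mathcal F,m)$ be the infima of the width under the two guarantees.

Both quantities are non-increasing in $m$. We will also refer to the *non-redundancy* of [1], the infimum over tasks of $\mathbb E\max_y C(x,y,S)$.

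**Example 1.** Let $|X|=N$ and $\mathcal F=[0,1]^X$. Hoeffding intervals give $W_{\rm each}=O(\sqrt{N/m})$, and a union bound gives $W_{\rm all}=O(\sqrt{N\log (2N)/m})$. This argument depends on the size of the domain. We seek a bound that uses only $W_{\rm each}$.

The constant $0.1$ can be reduced in the standard way.

**Lemma 1.** *Run a score on $k$ independent samples. Let $J(x)$ be the convex hull of the numbers lying in at least $2k/3$ of the resulting intervals. Then $J$ has at most three times the width of the original score. It inherits either guarantee, with failure probability $e^{-k/10}$.*

**Definition 3 (Rate).** A rate is a non-increasing function $w:[0,\infty)\to(0,1]$ such that $w=1$ on $[0,1]$ and $mw(m)$ is non-decreasing.

For example, $\min\{1,\kappa m^{-\alpha}\}$ is a rate when $\kappa\ge1$ and $0<\alpha\le1$. Every rate satisfies
$$w(m)\ge w(m')\min\{1,m'/m\},\qquad w(\lfloor m\rfloor)\le2w(m). \tag{1}$$
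In particular, $1\le 1/w(n)\le n$ for $n\ge1$.

We write $\log$ for the binary logarithm. The notation $\tilde O$ hides constants and a fixed power of the logarithm of the sample sizes involved.

## 4 Confidence scores for all instances

The first step is to extract an estimator from the given scores. Their midpoints will not do, since a tenth of them may be far from the truth. Combining scores at several sample sizes removes this problem at only a constant cost.

**Lemma 2.** *Let $w$ be a rate with $W_{\rm each}(\mathcal F,m)\le w(m)$ for all $m$. There is an estimator $\hat f$ using $n$ examples such that $\mathbb E|\hat f(x)-f(x)|=O(w(n))$ for every task, with an absolute constant.*

For $u:X\to[0,1]$ and a sequence $T$ of instances, let
$$V_{u,T}=\Big\{g\in\mathcal F:\ \sum_{z\in T}|g(z)-u(z)|\le1\Big\}.$$
Let $E_{u,T}(x)$ be the closed convex hull of $\{g(x):g\in V_{u,T}\}$. If $f\in V_{u,T}$, this envelope is correct everywhere. The next lemma shows that it is narrow, whatever its centre.

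**Lemma 3.** *For every $u$, $\mu$ and $m$,*
$$\mathbb E_{T\sim\mu^{8m},\,x\sim\mu}|E_{u,T}(x)|\le7\,W_{\rm each}(\mathcal F,m).$$

**Algorithm 1** Conversion

1. From half of the $n$ examples, compute the estimator $\hat f$ of Lemma 2. Let $\kappa w(n)$ bound its expected error, where $\kappa\ge1$ is an absolute constant.
2. Set $m=\lfloor1/(80\kappa w(n))\rfloor$. Let $T$ consist of $8m$ instances from the other half.
3. Return $E_{\hat f,T}$.

**Theorem 1.** *Let $w$ be a rate with $W_{\rm each}(\mathcal F,m)\le w(m)$ for all $m$. Then for all $n$, with an absolute constant,*
$$W_{\rm all}(\mathcal F,n)=O\big(w(1/w(n))\big).$$

With deterministic labels we observe $f$ on $T$, so we can use $u=f$ in Lemma 3.

**Observation 1.** *If $\mathcal F\subseteq\{0,1\}^X$, then $W_{\rm all}(\mathcal F,8m)\le7W_{\rm each}(\mathcal F,m)$.*

## 5 Classes for which the conversion is optimal

Algorithm 1 gets from $n$ examples only the width that a score for each instance gets from $1/w(n)$ examples. We now show that this loss can be necessary.

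### 5.1 The class

Fix an integer $n\ge2$ and numbers $\tau,\gamma$ with $1/(2n)\le\tau\le\gamma/2\le1/2$. Each rule will equal $\gamma$ on a small exceptional set and be at most $\tau$ elsewhere. Put
$$r=\lceil50\tau n\rceil,\quad d=2r,\quad t=\lceil\log(10^4n)\rceil,\quad q=32(t+2),\quad Q=4q^2,\quad \Delta=\tau/Q.$$

**Blocks and keys.** A *block* is an element $a\in[d]^t$. A *key* is a matrix $v\in G=\mathbb Z_q^{t\times d}$, and we write $v[a]=\sum_{i=1}^t v_{i,a_i}\in\mathbb Z_q$. Let $\Sigma=\{0,1\}^{t\times d}\subset G$ and $L=10^4|\Sigma|$. The domain is
$$X=[d]^t\times G\times\Sigma^L.$$
The point $x=(a,o,\sigma_1,\dots,\sigma_L)$ has block $a$, key $v_x=o+\sum_j\sigma_j$, and *type* $(a,v_x)$. Let $X_a$ be the set of points with block $a$.

**Lines.** A *line* $Z\subset X_a$ is obtained by fixing every coordinate except one $\sigma_l$. Its key is $v=o+\sum_{j\ne l}\sigma_j$, so the keys of its points form the set $v+\Sigma$.

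Order $X_a$ lexicographically in two ways, by $(o,\sigma_1,\dots,\sigma_L)$ and by $(\sigma_L,\dots,\sigma_1,o)$. The points that agree with $Z$ before coordinate $\sigma_l$ form an interval in the first order. Those that agree with it after that coordinate form an interval in the second. Let $\pi_i(x)\in\{0,1,2\}$ record whether $x$ lies before, inside or after the $i$-th interval. Then $Z=\{\pi_1=\pi_2=1\}$.

**Waves.** By Erdős [16], for $k\ge 3$ and $N\le2^{k/2}$ there is a graph on $N$ vertices with no clique or independent set of size $k$. Fix such a graph $\Gamma$ on the blocks with $k=K:=\lceil2t\log d\rceil$, and order the blocks arbitrarily.

For $\phi\in\mathbb Z_q$, let $\Lambda(\phi)$ be the cyclic distance from $\phi$ to $0$, minus $q/4$. For each edge $a<b$ of $\Gamma$, set
$$\psi_{ab}(\phi)=\Lambda(\phi),\qquad \psi_{ba}(\phi)=\Lambda(\phi+q/4).$$
For all other pairs, including $a=b$, set $\psi_{ab}=0$. These functions are integer-valued, $1$-Lipschitz, bounded by $q/4$, and have mean zero. They satisfy
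$$|\psi_{ab}(\phi)|+|\psi_{ba}(\phi)|=\tfrac q4\,\mathbb 1[ab\in\Gamma]. \tag{2}$$

**Rules.** A *signature* is a triple $h=(a,v,\xi)$ consisting of a block, a key and a *salt* $\xi\in[10^6\,2^r]$. Draw a table $R$ of independent uniform signs, one for each pair of a signature and a type. The table is part of the class and is known to the learner.

The class $\mathcal F_R$ has one rule for each line $Z$ and salt $\xi$. If $Z$ has block $a$ and key $v$, the rule has signature $h=(a,v,\xi)$ and is given by
$$f(x)=\begin{cases}\gamma & x\in Z,\\ \tau-\Delta\,(\pi_1(x)+3\pi_2(x)) & x\in X_a\setminus Z,\\ \tau/4+\Delta\big(\psi_{ab}(v[b]+v_x[a])+R(h;b,v_x)\big) & x\in X_b,\ b\ne a.\end{cases} \tag{3}$$
All values lie in $\mathbb V=\{0,\Delta,2\Delta,\dots,\tau\}\cup\{\gamma\}$. On $X_a$ they are at least $3\tau/4$ and determine $(\pi_1,\pi_2)$. Elsewhere they are at most $\tau/2$ and depend only on the signature and the type.

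### 5.2 Narrow scores for each instance

A *bracket* $B$ is a pair of functions $B^-\le B^+$ from $X$ to $\mathbb V$. It *contains* $f$ if $B^-\le f\le B^+$. Let
$$A(B,B')=\{x:B^-(x)>B'^+(x)\}.$$
Two brackets *conflict* on $A(B,B')\cup A(B',B)$.

Given a sample $(x_i,y_i)_{i=1}^m$, write $Y(A)=\sum_{i:x_i\in A}y_i$ and $g(A)=\sum_{i:x_i\in A}g(x_i)$. We say that $B$ *withstands* $B'$ at level $s$ if, for both $A=A(B,B')$ and $A=A(B',B)$,
$$\sqrt{B^-(A)}-\sqrt s\ \le\ \sqrt{Y(A)}\ \le\ \sqrt{B^+(A)}+\sqrt s.$$

A *tournament* on a finite family $\mathcal B$ keeps the brackets that withstand all others. At $x$, it returns the convex hull of the survivors' ranges $[B^-(x),B^+(x)]$. Its default level is $\ln(500m|\mathcal B|)$. Put $\rho(s)=72Q^2s/\tau$.

**Lemma 4.**

1. *Conditionally on the instances, a bracket containing $f$ fails to withstand a given bracket with probability at most $4e^{-s}$.*
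2. *Two brackets that withstand each other conflict on at most $\rho(s)$ sample points.*
3. *Let $\mathcal B$ be fixed before sampling, let $s$ be its default level, and let $B_0\in\mathcal B$ contain $f$. With probability at least $1-1/(100m)$, $B_0$ survives and every survivor conflicts with it on a set of mass at most $4\rho(s)/m$.*

Each point $z\in X_b$ defines a bracket $B_z$, which predicts what the rule looks like if $z$ is exceptional. For $x\in X_{b'}$ with $b'\ne b$, put
$$\Psi_z(x)=\psi_{bb'}(v_z[b']+v_x[b]),\qquad B_z^\pm(x)=\tau/4+\Delta\big(\Psi_z(x)\pm(t+1)\big).$$
On $X_b$, let $B_z=[0,\gamma]$. The next lemma says that exceptional points predict correctly, and that points from many different blocks cannot all make compatible predictions.

**Lemma 5.** *If $f\in\mathcal F_R$ and $f(z)=\gamma$, then $B_z$ contains $f$. Among any $2K$ points in distinct blocks there are three, $z,z',z''$, such that $B_z$ and $B_{z'}$ conflict at $z''$.*

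Each signature $h=(a,v,\xi)$ also defines a bracket $B_h$. It equals $[3\tau/4,\gamma]$ on $X_a$ and the single value given by (3) elsewhere.

**Algorithm 2** A score for each instance

**Input:** A test point $x\in X_b$ and two samples of size $m$. Steps 1–3 use the first sample. Steps 1–2 use the level $s_0=\ln(1000(m+1)^5)$.

1. Run a tournament on brackets that equal $[0,\gamma]$ outside $X_b$. On $X_b$, one of them equals $[0,\tau/2]$, and for each line in $X_b$ one equals the values given by (3).
2. Take $[0,\gamma]$ if $B_x$ withstands every $B_{x_i}$, and $[0,\tau]$ otherwise.
3. Replace each $B_h$ by $[0,\gamma]$ outside the type of $x$. Run a tournament on the resulting brackets, of which at most $Q$ are distinct.
4. Run a tournament on all the $B_h$ with the first sample, and then on its survivors with the second.

**Return** the intersection of the four intervals at $x$.

**Lemma 6.** *With probability at least $1/2$ over $R$, the following holds for all $m\ge1$:*
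$$W_{\rm each}(\mathcal F_R,m)\le\gamma\min\Big\{1,\frac{\lambda}{\tau m}\Big\}+\tau\min\Big\{1,\frac{\lambda n}{m}\Big\}.$$
*Here $\lambda=\kappa\log^\kappa(mn)$ for an absolute constant $\kappa$.*

### 5.3 No narrow score for all instances

A score for all instances must allow the value $\gamma$ on the whole exceptional line. The proof of the next lemma selects a point of this line, after seeing the label noise, that is nearly uniform on $X$ and nearly independent of the sample. The score must therefore allow $\gamma$ on most of the domain.

**Lemma 7.** *With probability at least $0.95$ over $R$, we have $W_{\rm all}(\mathcal F_R,n)\ge\gamma/2$.*

The proof uses only the uniform marginal on the finite set $X$. It therefore also applies when the marginal is known, and to the guarantee for positive-mass instances in [1].

## 6 The price of covering all instances

Some table satisfies both Lemma 6 and Lemma 7. Choosing $\tau=w(n)/2$ and $\gamma=w(1/w(n))$ matches Theorem 1.

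**Theorem 2.** *For every rate $w$ and every $n\ge2$, there is a finite class $\mathcal F$ on a finite domain such that*
$$W_{\rm each}(\mathcal F,m)\le \kappa\log^\kappa(mn)\,w(m)\ \text{ for all }m\ge1,\qquad W_{\rm all}(\mathcal F,n)\ge\tfrac12\,w(1/w(n)).$$
*Here $\kappa$ is an absolute constant.*

For polynomial rates, one class works at every sample size.

**Theorem 3.** *Let $0<\alpha\le1$. Every class with $W_{\rm each}(\mathcal F,m)=O(m^{-\alpha})$ has $W_{\rm all}(\mathcal F,m)=O(m^{-\alpha^2})$. Conversely, there is a class on a countable domain with*
$$W_{\rm each}(\mathcal F,m)=\tilde O(m^{-\alpha})\qquad\text{and}\qquad W_{\rm all}(\mathcal F,m)\ge\tfrac14m^{-\alpha^2}\ \text{ for all }m\ge1.$$

Theorem 1 uses scores that are much narrower than the one it produces. A score at a single accuracy does not suffice for any polynomial conversion.

**Theorem 4.** *There is $c>0$ with the following property. For every $\epsilon\in(0,1/2]$ and $m\ge\epsilon^{-1/c}$, some finite class satisfies*
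$$W_{\rm each}(\mathcal F,m)\le\epsilon\qquad\text{and}\qquad W_{\rm all}(\mathcal F,n)\ge\tfrac12\ \text{ for all }n\le2^{m^c}.$$
*At these sample sizes, some score valid for each instance has non-redundancy at least $1-\epsilon$, while every score valid for all instances has non-redundancy at most $0.3+\epsilon$.*

We have not determined whether the logarithms in Theorem 2 are needed, or whether $2^{m^c}$ in Theorem 4 can be replaced by an arbitrarily large number.

## References

[1] N. Ananthakrishnan, S. Ben-David, and T. Lechner. Pointwise confidence scores with provable guarantees. *CEUR Workshop Proceedings*, 2808, 2021.

[2] N. Ananthakrishnan, S. Ben-David, T. Lechner, and R. Urner. Identifying regions of trusted predictions. In *UAI*, PMLR 161:2125–2134, 2021.

[3] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 11:1605–1641, 2010.

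[4] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

[5] S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 17, 2016.

[6] D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In *COLT*, 2021.

[7] C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

[8] H. Scheffé. A method for judging all contrasts in the analysis of variance. *Biometrika*, 40, 1953.

[9] Z.-Y. Su. Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.

[10] R. F. Barber. Is distribution-free inference possible for binary regression? arXiv:2004.09477, 2020.

[11] M. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25, 1997.

[12] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

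[13] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[14] B. Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. *Journal of the ACM*, 37, 1990.

[15] M. Pătraşcu and M. Thorup. The power of simple tabulation hashing. *Journal of the ACM*, 59, 2012.

[16] P. Erdős. Some remarks on the theory of graphs. *Bulletin of the AMS*, 53, 1947.

[17] A. Wyner. The wire-tap channel. *Bell System Technical Journal*, 54, 1975.

## Appendix

### Useful inequalities

Let $Y$ be a sum of $k$ independent Bernoulli variables. Hoeffding's inequality gives $\Pr[Y\ge\mathbb EY+k\eta]\le e^{-2k\eta^2}$. We also use the bounds
$$\Pr[\sqrt Y\ge\sqrt{\mathbb EY}+\sqrt s]\le e^{-s},\qquad \Pr[\sqrt Y\le\sqrt{\mathbb EY}-\sqrt s]\le e^{-s}. \tag{4}$$
They hold because the Chernoff exponent $y\ln(y/\mathbb EY)-y+\mathbb EY$ is at least $(\sqrt y-\sqrt{\mathbb EY})^2$.

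*Proof of Lemma 1.* Two numbers that each lie in at least $2k/3$ of the intervals lie together in at least $k/3$ of them. Hence $|J(x)|$ is at most three times their average length. A failure of $J$ requires more than $k/3$ runs to fail, which has probability at most $e^{-2k(7/30)^2}\le e^{-k/10}$. □

### Confidence scores for all instances

*Proof of Lemma 2.* Let $m_k=\lfloor n/(20k2^k)\rfloor$, and let $k^*\ge1$ be the first index with $m_k=0$. For $k<k^*$, take a score valid for each instance with width at most $2w(m_k)$. Apply Lemma 1 to it with $20k$ subsamples of size $m_k$, and call the result $J_k$. All subsamples can be disjoint, since $\sum_k20km_k\le n$. Put $J_{k^*}=[0,1]$.

At each $x$, the interval $J_k(x)$ misses $f(x)$ with probability at most $e^{-2k}$. By (1), the width of $J_k$ is at most $6w(m_k)\le240k2^kw(n)$.

Let $j$ be the smallest index for which $\bigcap_{k= j}^{k^*}J_k(x)$ is nonempty, and let $\hat f(x)$ be the midpoint of this intersection. Let $k$ be the largest index at which $J_k(x)$ misses $f(x)$, or $0$ if there is none. Then $j\le k+1$, so $J_{k+1}(x)$ contains both $f(x)$ and $\hat f(x)$. Therefore
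$$|\hat f(x)-f(x)|\le|J_1(x)|+\sum_{1\le k<k^*}\mathbb 1[f(x)\notin J_k(x)]\,|J_{k+1}(x)|.$$
Given $x$, the two factors in each summand are independent. The expectation is thus at most
$$240\,w(n)\sum_{k\ge0}e^{-2k}(k+1)2^{k+1}=O(w(n)).\qquad\square$$

*Proof of Lemma 3.* Fix instances $z_0,\dots,z_{8m}$ and let $\nu$ be their empirical distribution. Let $V_i$ and $E_i$ be the set and envelope formed with $z_i$ left out. By exchangeability, it suffices to bound the average of $|E_i(z_i)|$ over $i$.

If all $V_i$ are empty, this average is zero. Otherwise fix $g_0\in\bigcup_iV_i$. Every $g\in\bigcup_iV_i$ has $\sum_j|g(z_j)-u(z_j)|\le2$, so $\mathbb E_\nu|g-g_0|\le4/(8m+1)$. Samples of size $m$ from $(\nu,g)$ and $(\nu,g_0)$ are therefore within total variation $1/2$.

Let $I$ be valid for each instance, and let $g\in V_i$. Under $(\nu,g_0)$, the interval $I_S(z_i)$ contains both $g(z_i)$ and $g_0(z_i)$ with probability at least $1-0.1-0.1-0.5=0.3$. Consequently
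$$|E_i(z_i)|\le2\sup_{g\in V_i}|g(z_i)-g_0(z_i)|\le7\,\mathbb E_{S\sim(\nu,g_0)^m}|I_S(z_i)|.$$
The average of the right side over $i$ is at most seven times the width of $I$. □

*Proof of Theorem 1.* Algorithm 1 has enough instances, since $8m\le n/10$. By Markov's inequality,
$$\Pr[f\notin V_{\hat f,T}]\le8m\kappa w(n)\le0.1.$$
Hence the output is valid for all instances. Since $T$ is independent of $\hat f$, Lemma 3 bounds its width by $7w(m)$. By (1), this is at most $1120\kappa\,w(1/w(n))$. □

### Narrow scores for each instance

*Proof of Lemma 4.* Part 1 follows from (4).

For part 2, suppose that $A=A(B,B')$ contains $j$ sample points. On $A$ we have $B'^+\le\tau$ and $B^-\ge B'^++\Delta$. Hence
$$2\sqrt s\ge\sqrt{B^-(A)}-\sqrt{B'^+(A)}\ge\sqrt{j(\tau+\Delta)}-\sqrt{j\tau}\ge\frac{\sqrt{j\tau}}{3Q}.$$
Thus $j\le\rho(s)/2$, and the same holds for $A(B',B)$.

For part 3, (4) shows that a set of mass above $4\rho(s)/m$ contains at most $\rho(s)$ sample points with probability at most $e^{-\rho(s)}\le e^{-s}$. Apply this to the conflict set of each bracket with $B_0$. With parts 1 and 2, the total failure probability is at most $5|\mathcal B|e^{-s}=1/(100m)$. □

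*Proof of Lemma 5.* If $z$ lies on a line with key $v$, then $v_z[b']-v[b']\in\{0,\dots,t\}$ for every block $b'$. The first claim follows because the waves are $1$-Lipschitz and $|R|=1$.

Suppose that $z_1,\dots,z_{2K}$, in distinct blocks $b_1,\dots,b_{2K}$, contain no conflicting triple. For each $j$, the numbers $\Psi_{z_i}(z_j)$ with $i\ne j$ are then within $2t+2$ of one another. Let $e_j$ be the absolute value of one of them. The waves defining $\Psi_{z_i}(z_j)$ and $\Psi_{z_j}(z_i)$ have the same argument, so (2) gives
$$\Big|e_i+e_j-\tfrac q4\,\mathbb 1[b_ib_j\in\Gamma]\Big|\le4t+4<q/8.$$
Therefore the blocks with $e_j\le q/16$ form an independent set, and the others form a clique. One of these sets has at least $K$ elements, a contradiction. □

*Proof of Lemma 6.* We analyse Algorithm 2, which uses $2m$ examples. This affects only $\kappa$, and the bound for one example is trivial.

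**The table.** Let $\mathcal H$ and $\mathcal T$ be the sets of signatures and types. Put
$$D=\lceil4\ln(2Q|\mathcal H||\mathcal T|)\rceil=\tilde O(\tau n).$$
We need the following property.

(∗) There are no $D$ distinct signatures and $D$ distinct types such that, at each of these types, at least $0.9D$ of the signatures assign a common value in $[0,\tau/2]$.

Values at different signature–type pairs are independent. Each equals a given number in $[0,\tau/2]$ with probability at most $1/2$, and there are at most $Q$ such numbers in $\mathbb V$. By Hoeffding's inequality, (∗) fails with probability at most $(|\mathcal H||\mathcal T|Qe^{-0.32D})^D\le1/2$. Assume from now on that it holds.

**Validity.** Fix a task whose rule $f$ has line $Z\subset X_a$ and signature $h$. Fix also a test point.

In step 1, one bracket contains $f$. The restriction of a line's bracket to the sample is determined by four cut positions, so there are at most $(m+1)^4+1$ distinct restrictions. By Lemma 4(1), the correct bracket survives except with probability $1/(100m)$.

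Step 2 can err only if the test point lies in $Z$. By Lemmas 5 and 4(1), it then errs with probability at most $4me^{-s_0}\le1/(100m)$.

Lemma 4(3) applies to step 3 and to both rounds of step 4, conditioning on the first round when treating the second.

All these conclusions hold together except with probability $1/(20m)$. Call this the *good event*. On it the output contains the value of $f$ at the test point, so the score is valid for each instance.

**Reducing the width to $\tau$.** Now draw the test point $x_0$ from $\mu$ and give it a label, so that $(x_i,y_i)_{i=0}^m$ is exchangeable. Write $\rho=\rho(s_0)$. Call an index *crowded* if more than $\rho$ of the other points share its block.

Suppose first that $0$ is crowded and the good event holds. In step 1, the bracket $[0,\tau/2]$ conflicts with every line's bracket on the whole block. By Lemma 4(2), if $x_0\notin X_a$, then no line survives and the output lies in $[0,\tau/2]$. If $x_0\in X_a$, then only lines survive.

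In the latter case, suppose a surviving line has a value different from $f(x_0)$. Its position functions then satisfy $\pi_i'(x_0)\ne\pi_i(x_0)$ for some $i$. Both functions are monotone in the $i$-th order. So within the level set of $\pi_i$ containing $x_0$, they differ either at all points $\ge x_0$ or at all points $\le x_0$. By Lemma 4(2), at most $\rho$ of the other sample points lie on that side. For each of the six level sets and two sides, at most $\rho+1$ indices can have this property. By exchangeability, this case has probability at most $12(\rho+1)/(m+1)$.

Next consider uncrowded indices. At most $\rho+1$ of them have their point in $X_a$. Call an uncrowded index $i$ *open* if step 2, run at $x_i$ with the other $m$ examples, returns $[0,\gamma]$. Let $M$ be the number of open indices.

For distinct open $i,j$, the conflict set of $B_{x_i}$ and $B_{x_j}$ avoids both of their blocks. Their tests against each other are therefore unchanged if we use all $m+1$ examples. By Lemma 4(2), they conflict on at most $\rho$ of these points.

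If $M>0$, draw $2K$ open indices independently and uniformly. By Lemma 5, two of the draws share a block or three form a conflicting triple. A union bound gives
$$1\le\frac{(2K)^2(\rho+1)+(2K)^3\rho}{M}.$$
Hence $M=O(K^3\rho)$, and index $0$ is open with probability $O(K^3\rho/m)$.

We have shown that, outside an event of probability $\tilde O(1/(\tau m))$, the good event holds and one of the following is true:

- $x_0\in X_a$ and the output is $\{f(x_0)\}$;
- $x_0\notin X_a$ and the output lies in $[0,\tau]$.

The output always lies in $[0,\gamma]$, so the exceptional event accounts for the first term of the lemma.

**Reducing the width to zero.** It remains to bound by $\tilde O(n/m)$ the probability that the good event holds, $x_0\notin X_a$, and the output is not a single point. Put
$$\theta_1=\frac{4\rho(\ln(500m|\mathcal H|))}{m},\qquad \theta_2=\frac{4\rho(\ln(500m(D+Q)))}{m}.$$
Both $\theta_1$ and $D\theta_2$ are $\tilde O(n/m)$.

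On any type, two signature brackets either coincide or conflict. Thus step 3 returns a single point on every type outside $X_a$ of mass above $\theta_2$. Let $X'$ be the union of the remaining types outside $X_a$. We may assume $\mu(X')>20\theta_1+2D\theta_2$, since otherwise we are done.

Suppose that $D$ signatures with distinct brackets survive the first round of step 4. Each conflicts with $B_h$ on mass at most $\theta_1<\mu(X')/20$. By Markov's inequality, on at least half of the mass of $X'$, at least $0.9D$ of them agree with $f$. That half contains at least $D$ types, contradicting (∗).

So fewer than $D$ brackets enter the second round. Its survivors together conflict with $B_h$ on mass at most $D\theta_2$. On the rest of $X'$, step 4 returns a single point. □

### No narrow score for all instances

*Proof of Lemma 7.* Let $\mu$ be uniform on $X$. Choose the line $Z$ and the salt uniformly. The block $a$, key $v$, free position $l$ and remaining letters $(\sigma_j)_{j\ne l}$ of the line are then independent and uniform.

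**Removing the salt.** Draw $x_1,\dots,x_n$, with blocks $b_1,\dots,b_n$. Declare each index *active* independently with probability $\tau/2$. When $b_j\ne a$, we may generate $y_j$ by setting it to $0$ if $j$ is inactive, and otherwise drawing it with mean
$$\frac{2f(x_j)}\tau=\frac12+\frac2Q\big(\psi_{ab_j}(\phi_j)+R(h;b_j,v_{x_j})\big),\qquad \phi_j=v[b_j]+v_{x_j}[a]. \tag{5}$$

A *private entry* of an active index $j$ is a matrix position $(i,b_{j,i})$ such that $b_{j',i}\ne b_{j,i}$ for every other active $j'$. Call the instances and activity flags a *good design* if at most $r$ indices are active and each has a private entry.

By Markov's inequality, more than $r$ indices are active with probability at most $0.01$. Given at most $r$ active indices, one of them lacks a private entry with probability at most $r(r/d)^t=r2^{-t}\le0.01$. Also, some $b_j$ equals $a$ with probability at most $n/d^t\le0.01$.

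Define an *ideal experiment* with the same line, instances and flags. If the design is not good, all labels are $0$. Otherwise inactive labels are $0$, and active labels are independent with means $\frac12+\frac2Q\psi_{ab_j}(\phi_j)$.

Fix $a$, $v$ and a good design. The active points have distinct types. Over the choice of $R$, each salt therefore gives an independent uniform vector of at most $r$ signs in (5). By Cauchy–Schwarz, the empirical law of these vectors has expected total variation distance from uniform at most
$$\tfrac12\sqrt{2^r/(10^6\,2^r)}=0.0005.$$
By Markov's inequality, with probability at least $0.95$ over $R$, this distance is at most $0.01$ on average over $a$, $v$ and good designs. Fix such a table. Exactly uniform signs in (5) would give the ideal labels. Hence the real and ideal laws of $(Z,S)$ are within total variation $0.04$.

**Cancelling the evidence.** Work in the ideal experiment. We construct a random $\sigma\in\Sigma$ such that $(a,v+\sigma)$ is uniform and independent of $S$. If the design is not good, take $\sigma=0$.

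Otherwise select one private entry for each active index, as a function of the design. Condition on the design, on $a$, and on all unselected entries of $v$. Each active $\phi_j$ is then its selected entry plus a constant, so these phases are independent and uniform. Since the waves have mean zero, the active labels are independent fair bits. In particular, the labels reveal nothing about $a$ or the unselected entries.

Given also the labels, the phases remain independent, with laws
$$p_j(\phi)=\frac1q\Big(1+\frac4Q(2y_j-1)\,\psi_{ab_j}(\phi)\Big).$$
Note that $|p_j(\phi)-1/q|\le1/Q$. For $\phi\in\{0,\dots,q-1\}$, define
$$\beta_j(\phi)=\frac qQ+\sum_{i=0}^{\phi}\Big(p_j(i)-\frac1q\Big).$$
Then $0\le\beta_j(\phi)\le2q/Q=1/(2q)\le p_j(\phi)$.

Independently for each active $j$, set its selected entry of $\sigma$ to $1$ with probability $\beta_j(\phi_j)/p_j(\phi_j)$. Set all other entries to $0$. Adding $\sigma$ to $v$ changes the law of the $j$-th phase to
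$$p_j(\phi)-\beta_j(\phi)+\beta_j(\phi-1)=1/q,$$
with arguments read cyclically. So the selected entries of $v+\sigma$ are conditionally independent and uniform. This proves that $(a,v+\sigma)$ is uniform and independent of $S$.

**Choosing the point.** Let $x^*$ be the point of $Z$ with letter $\sigma$ in the free position. Its type is $(a,v+\sigma)$.

Neither the ideal sample nor $\sigma$ depends on $l$ or on the remaining letters, given $(a,v)$. So given $(S,a,v,\sigma)$, the word $(\sigma_1,\dots,\sigma_L)$ of $x^*$ is a uniform word with $\sigma$ planted at a uniform position. Its density relative to a uniform word is
$$\frac{|\Sigma|}{L}\,\#\{j:\sigma_j=\sigma\}.$$
This density has mean $1$ and variance at most $|\Sigma|/L=10^{-4}$. Points correspond bijectively to pairs of a type and a word. Hence $(S,x^*)$ is within total variation $0.01$ of $(S,x)$, where $x\sim\mu$ is independent.

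**Conclusion.** Let $I$ be valid for all instances. In the real experiment, with probability at least $0.9$, we have $\gamma\in I_S(z)$ for all $z\in Z$. In the ideal experiment, it follows that $\gamma\in I_S(x^*)$ with probability at least $0.86$, and so $\gamma\in I_S(x)$ with probability at least $0.85$. Back in the real experiment, $\gamma\in I_S(x)$ with probability at least $0.81$.

Also, $f(x)\in I_S(x)$ with probability at least $0.9$, and $x\notin X_a$ with probability at least $0.99$. Thus with probability at least $0.7$, the interval contains both $\gamma$ and a number at most $\tau/2\le\gamma/4$. Its expected length, averaged over the rules, is at least $0.7\cdot\frac34\gamma>\gamma/2$. □

### The price of covering all instances

*Proof of Theorem 2.* Take $\tau=w(n)/2$ and $\gamma=w(1/w(n))$. These are admissible because $1/w(n)\le n$. Choose a table satisfying Lemmas 6 and 7. Lemma 7 gives the lower bound. By (1) with $m'=1/w(n)$, the first term in Lemma 6 is at most $2\lambda w(m)$. By (1) with $m'=n$, the second is at most $\lambda w(m)$. □

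*Proof of Theorem 3.* The first claim is Theorem 1 with $w(m)=\min\{1,\kappa m^{-\alpha}\}$ for a large enough $\kappa$.

For the second, take $w(m)=\min\{1,m^{-\alpha}\}$. For $j\ge1$, let $\mathcal F_j$ be the class constructed for Theorem 2 with $n=2^j$, on a domain $X^j$. Its values lie in $[0,\gamma_j]$, where $\gamma_j=2^{-j\alpha^2}$. On the disjoint union of the $X^j$, let $\mathcal F$ consist of all rules whose restriction to each $X^j$ belongs to $\mathcal F_j$.

Given $m$, choose $j$ with $m<2^j\le2m$. Restricting to marginals on $X^j$ gives
$$W_{\rm all}(\mathcal F,m)\ge W_{\rm all}(\mathcal F_j,2^j)\ge\gamma_j/2\ge m^{-\alpha^2}/4.$$

For the upper bound, consider a test point in $X^j$. If $j\ge(\log m)/\alpha$, return $[0,\gamma_j]$, whose length is at most $m^{-\alpha}$. Otherwise run the score for $\mathcal F_j$ on the $m_j$ examples in $X^j$, returning $[0,1]$ if there are none. Conditioning on $m_j$ shows that this score is valid for each instance.

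Let $p_j=\mu(X^j)>0$. Since $m_j$ is binomial, $\mathbb E[1/(m_j+1)]\le1/(p_jm)$. By Jensen's inequality,
$$p_j\,\mathbb E(m_j+1)^{-\alpha}\le p_j^{1-\alpha}m^{-\alpha}\le m^{-\alpha}.$$
There are $O(\log m)$ indices of the second kind, each with $2^j\le m^{1/\alpha}$. Together they contribute $\tilde O(m^{-\alpha})$, with constants depending on $\alpha$. □

*Proof of Theorem 4.* Take $\gamma=1$, $\tau=\epsilon/2$ and $n=\lceil2^{m^c}\rceil$. These are admissible because $n\ge2^{1/\epsilon}\ge1/\epsilon$. If $c$ is small enough, then $m\ge\epsilon^{-1/c}\ge2^{1/c}$ implies both $\lambda\le\sqrt m$ and $m\ge16/\epsilon^4$. Hence $\lambda/(\tau m)\le\epsilon/2$, and Lemmas 6 and 7 give the two width bounds.

By the proof of Lemma 6, with probability at least $1-\epsilon/2$ the output of Algorithm 2 is $\{1\}$ or a nonempty subset of $[0,\epsilon/2]$. In both cases some label has confidence at least $1-\epsilon/2$. The non-redundancy is therefore at least $1-\epsilon$.

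By the proof of Lemma 7, with probability at least $0.7$ the interval of any score valid for all instances contains both $1$ and a number at most $\epsilon/4$. Both confidences are then at most $\epsilon/4$, so the non-redundancy is at most $0.3+\epsilon$. □
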